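# Steering an LRU Cache using Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recommendation aided caching, an accepted recommendation of any cached content yields a hit, so the choice among cached contents is usually left arbitrary. We ask what this choice is worth when the cache runs the least recently used (LRU) policy and cannot be modified. The cache holds $C$ contents, the users' preferences vary arbitrarily, and each recommendation is accepted with probability at least $w$. The two obvious recommendation rules leave the competitive ratio of LRU linear in $C$. We give a rule that recommends one cached content at a time, does not know $w$, and has ratio $2H_C+O(w^{-1/w-6})$, where $H_C$ is the $C$th harmonic number. The unusual dependence on $w$ is necessary: up to factors polynomial in $1/w$, the best possible ratio is $\min\{C,\ H_C+w^{-1/w}\}$.

## I. Introduction

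A content provider usually controls its recommendations, but the edge cache may belong to an operator and run a fixed replacement policy. The provider can still raise the hit rate by recommending contents that are already cached.

Pavamana and Singh [1] study a base station that controls both decisions, and they make two observations. First, all cached contents are equally good recommendations, so Step 5 of their Algorithm 1 picks among them arbitrarily. Second, the requests that recommendations induce are mixed into the statistics on which the cache acts.

Together, these observations give the recommender a free way to influence the cache. We ask how powerful it is. *Can the choice among cached contents repair a poor replacement policy, and how often must users accept recommendations for this to work?* We answer this for LRU, whose worst-case miss count is $C$ times the optimum.

### A. Related Works

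The request model of [1] comes from Chatzieleftheriou et al. [2]. Cache-aware recommendations are designed in [2]–[5] to move demand towards cached contents. Mhaisen et al. [6] use recommendations as predictions for a caching algorithm of their own design. These works do not give competitive guarantees for a replacement policy controlled through recommendations.

LRU has competitive ratio $C$, and no deterministic policy does better [7]. Fiat et al. [8] showed that randomized marking is $2H_C$-competitive and that no policy beats $H_C$, a value attained in [9]. Our work is technically closest to [8], from which we take phases, marks and the harmonic sum. However, the algorithms of [8], [9] choose their evictions, and our recommender cannot.

Better ratios for LRU itself are known when every request is hard to predict [10] or when requests are i.i.d. [11]. We make neither assumption. Reineke and Salinger [12] bound the effect of editing the request sequence on LRU. The fact that hits alone can alter later evictions is exploited in side-channel attacks [13].

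**Our Contributions.** We show that recommendations alone reduce the ratio of LRU from $C$ to $2H_C+O(1)$, for every fixed acceptability $w>0$. We also determine the best ratio for all $C$ and $w$, up to factors polynomial in $1/w$. This gives a sharp threshold at $w\sim\ln\ln\ln C/\ln\ln C$ for a logarithmic ratio. To our knowledge, no bound below $C$ was previously known in this setting.

*Organisation of the paper.* Section II states the model. Section III gives the algorithm and its guarantee, and Section IV gives the lower bound. Section V concludes. Proofs are in the Appendix.

## II. System Model and Caching Problem

There are $N\ge 2C$ contents of equal size, where $C\ge2$. The cache starts full and runs LRU: a missed content is fetched and replaces the least recently requested one.

One request arrives in each step $t=1,\dots,T$. Before it arrives, the recommender displays one cached content.

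- With probability $w_t\ge w$, independently of everything else, the user requests the displayed content. We call the step *accepted*.
- Otherwise the user requests her preferred content $\sigma_t$. We call the step and the request *organic*.

The sequences $(\sigma_t)$ and $(w_t)$ are arbitrary, fixed in advance and unknown to the recommender. The recommender knows the initial cache order, the past requests and which steps were accepted. The cache treats both kinds of request alike.

Averaging over $(\sigma_t)$ gives the request law $w_u p_u^{\rm rec}+(1-w_u)p_u^{\rm pref}$ of [1], with list length $R=1$ and preferences that may change over time. Our upper bound applies whenever lists of length one are allowed. Our lower bound holds for all list lengths and position weights, even if uncached contents may be recommended.

### A. Cache Steering Problem

Let $M$ be the number of misses. Let $\mathrm{OPT}$ be the least number of misses with which an offline policy can serve the organic requests. This is the cost of a clairvoyant who controls both evictions and recommendations.

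A recommendation rule *has ratio* $\alpha$ if
$$\mathbb E[M]\le \alpha\,\mathbb E[\mathrm{OPT}]+b$$
on all inputs, where $b$ depends only on $C$ and $w$. We write $\rho(C,w)$ for the infimum of the ratios of all randomized rules.

## III. Algorithm Design

The recommender can only move contents to the front of the LRU order. It can do so only in accepted steps, and organic requests keep undoing its work. Our algorithm therefore refreshes contents continually, in a secret cyclic order.

Following [8], we divide time into *phases*. A content is *marked* once it has been organically requested in the current phase. An organic request that would create a $(C+1)$th mark erases all marks and becomes the first request of a new phase. Let $P_j$ be the set of contents marked in phase $j$, and let $P_0$ be the initial cache.

During phase $j$, the contents of $P_{j-1}$ occupy a ring of $C$ positions. In each accepted step a pointer *visits* one position and moves to the next. A phase is divided into *laps*, each ending with its $C$th accepted step. The last lap may be incomplete.

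The algorithm also simulates a second LRU cache, the *shadow*. Before each step it either *names* a content or *passes*. The shadow receives every organic request, and it receives the named content in accepted steps.

---

**Algorithm 1: Secret Round Robin**

1. Place $P_0$ on the ring in uniformly random order. Let the shadow be a copy of the cache.
2. **For** $t=1,2,\dots$, let $i$ be the content under the pointer, and do Steps 3–6.
3. Name $i$ in the following cases, and pass otherwise:
   - in lap 1, if $i$ is in the shadow;
   - in lap 2, if $i$ is marked and in the shadow;
   - in later laps, if $i$ is marked.
4. If a content is named and is in the real cache, recommend it. Otherwise recommend the most recently requested content.
5. If the step is accepted, feed the named content, if any, to the shadow and advance the pointer.
6. If the step is organic, update the marks and feed the request to the shadow. If it begins phase $j+1$, replace $P_{j-1}\setminus P_j$ on the ring by $P_j\setminus P_{j-1}$, matching the two sets in increasing order of index.

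---

**Remark 1.** Lap 1 shuffles the contents of the previous phase. Lap 2 lifts the marked contents above the unmarked ones. Later laps keep the marked contents shuffled in preparation for the next phase.

The following lemma lets us analyse the shadow alone.

**Lemma 1.** *On every sample path, the real cache has no more misses than the shadow.*

*Proof.* See Appendix A.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $w\in(0,1]$ and all inputs, Algorithm 1 satisfies*
$$\mathbb E[M]\le\big(2H_C+c\,w^{-1/w-6}\big)\,\mathbb E[\mathrm{OPT}]+cC .$$

*Proof.* See Appendix B.

**Remark 2.** The term $w^{-1/w}$ has a simple origin. A lap takes about $C/w$ steps, in which an average content is preferred at most about $1/w$ times. All these requests are diverted with probability at least about $w^{1/w}$. So roughly this fraction of the cache stays in the secret order, and it absorbs the evictions.

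## IV. Users with Low Recommendation Acceptability

We now show that the dependence on $w$ in Theorem 1 belongs to the problem.

**Theorem 2.** *Let $0<w<1$. For every integer $r\ge1$ with $\delta:=1-wr>0$,*
$$\rho(C,w)\ge\max\Big\{H_C,\ \frac{\delta}{20}\min\{C,\ \delta w^{-r}\}\Big\}.$$

*Proof.* See Appendix F.

**Corollary 1.** *Let $\Psi=\min\{C,\ H_C+w^{-1/w}\}$. For $w\le1/2$,*
$$\frac{w^4}{40}\,\Psi\le\rho(C,w)\le O(w^{-6})\,\Psi .$$
*In particular, the following hold as $C\to\infty$.*

1. *For fixed $w\in(0,1)$, we have $H_C\le\rho\le2H_C+O(1)$.*
2. *If $w=a\ln\ln\ln C/\ln\ln C$, then $\rho=O(\log C)$ for $a>1$, and $\rho=(\log C)^{1/a+o(1)}$ for $0<a<1$.*
3. *If $w=a\ln\ln C/\ln C$ with $a>0$, then $\rho=C^{\min\{1,1/a\}+o(1)}$.*

*Proof.* For the lower bound take $r=\lfloor1/w\rfloor-1$ in Theorem 2, so that $\delta\ge w$ and $r\ge1/w-2$. For the upper bound combine Theorem 1 with $\rho\le C$. The latter follows from [7], because recommending the most recent content leaves the LRU order unchanged. The three cases follow by substitution. ∎

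**Remark 3.** Random acceptance alone does not help. Let the preferred contents come in *bursts* of $r$ repetitions, with $w<1$ fixed and $r\to\infty$.

If the most recent content is always recommended, every burst acts as a single request with probability tending to one. The ratio is then exactly $C$ by [7].

If a uniformly random cached content is recommended, as with $R=C$ in [1], the ratio is at least $C-1$. The argument is the one for random eviction [14]. Use blocks of $\ell$ cycles of bursts through $x,2,\dots,C$, with $x$ alternating between $1$ and $C+1$. OPT pays at most one per block. In the limit, each burst leaves the other $C-1$ cached contents in uniformly random order. Each miss therefore evicts the block's unused content with probability at most $1/(C-1)$, and every cycle has a miss until this happens. That content is cached when the block starts, unless the previous block had at least $\ell$ misses. Now let $\ell\to\infty$.

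## V. Conclusion and Future Work

The choice among cached contents has no effect on the current hit probability, yet it can give an unmodified LRU cache the leading term of the guarantee for randomized marking. The additional cost is $w^{-1/w+O(1)}$.

We have not determined the optimal coefficient of $H_C$, which lies in $[1,2]$, or the polynomial factor in $1/w$. The best ratio is also open when every list must contain exactly $R$ contents, for $1<R<C$.

## References

[1] Pavamana K J and C. K. Singh, "Recommendation aided caching using combinatorial multi-armed bandits," arXiv:2405.00080, 2024.

[2] L. E. Chatzieleftheriou, M. Karaliopoulos and I. Koutsopoulos, "Caching-aware recommendations: Nudging user preferences towards better caching performance," *IEEE INFOCOM*, 2017.

[3] D. K. Krishnappa, M. Zink, C. Griwodz and P. Halvorsen, "Cache-centric video recommendation: An approach to improve the efficiency of YouTube caches," *ACM TOMM*, 2015.

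[4] T. Giannakas, P. Sermpezis and T. Spyropoulos, "Show me the cache: Optimizing cache-friendly recommendations for sequential content access," arXiv:1805.06670, 2018.

[5] S. Kastanakis, P. Sermpezis, V. Kotronis and X. Dimitropoulos, "CABaRet: Leveraging recommendation systems for mobile edge caching," arXiv:1806.02704, 2018.

[6] N. Mhaisen, G. Iosifidis and D. Leith, "Online caching with no regret: Optimistic learning via recommendations," arXiv:2204.09345, 2022.

[7] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[8] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator and N. Young, "Competitive paging algorithms," *J. Algorithms*, 1991.

[9] L. McGeoch and D. Sleator, "A strongly competitive randomized paging algorithm," *Algorithmica*, 1991.

[10] N. E. Young, "On-line paging against adversarially biased random inputs," *J. Algorithms*, 2000.

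[11] R. Kumar, R. Levin, J. Naor and D. Panigrahi, "Stochastic caching via subset entropy," arXiv:2607.03947, 2026.

[12] J. Reineke and A. Salinger, "On the smoothness of paging algorithms," arXiv:1510.03362, 2015.

[13] W. Xiong and J. Szefer, "Leaking information through cache LRU states," *IEEE HPCA*, 2020.

[14] P. Raghavan and M. Snir, "Memory versus randomization in on-line algorithms," *IBM J. Res. Dev.*, 1994.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

## Appendix

### A. Proof of Lemma 1

Delete the accepted requests produced by the second sentence of Step 4. They are hits that do not change the real LRU order. The remaining real requests form a subsequence of the shadow's requests. Represent the initial state by $C$ earlier requests common to both caches.

Suppose the real cache misses content $i$ at step $t$. Let $s$ be the step of the previous real request for $i$, or $-\infty$ if there is none. Let $s'\in(s,t]$ be the step of the next shadow request for $i$.

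Content $i$ is absent from the real cache at $s'$. This is clear if $s'=t$, and otherwise it is the reason that the request at $s'$ was not made to the real cache. So either $i$ was never requested before $s'$, or $C$ other contents were requested in the real sequence during $(s,s')$. In both cases the shadow misses at $s'$.

For a given $i$ the intervals $(s,t]$ are disjoint, so $t\mapsto s'$ is injective. ∎

### B. Proof of Theorem 1

In Appendices B–E, the words cache, request and miss refer to the shadow. All implied constants are absolute.

Replacing $w$ by $\min\{w,1/2\}$, we may assume $w\le1/2$. Generate acceptance at step $t$ as the logical OR of two independent coins with biases $(w_t-w)/(1-w)$ and $w$, and condition on the first coins. Some steps are then *forced* to be accepted, and the others are accepted independently with probability exactly $w$. Append forced steps forever after $T$. This leaves OPT unchanged and cannot reduce the misses.

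We call the pattern of accepted steps the *trace*. It determines the phases, marks, laps and pointer positions. Given the trace, the ring arrangement in each phase is uniformly random.

Let $J$ be the number of phases, let $t_j$ be the first step of phase $j$, and put $m_j=|P_j\setminus P_{j-1}|$. For $j\ge2$ we have $m_j\ge1$. Phases $j-1$ and $j$ contain organic requests for $C+m_j$ contents, so every policy misses at least $m_j$ times in them. Hence, as in [8],
$$J-1\le\sum_{j=2}^Jm_j\le2\,\mathrm{OPT}.\tag{1}$$

**Lemma 2.** *The following hold in each phase $j$.*

*(a) Only contents of $P_j$ are missed, each at most twice.*

*(b) A content requested after lap 1 is not evicted later in the phase.*

*(c) If $j<J$, the final cache lies in $P_{j-1}\cup P_j$. If the phase also has three complete laps, the final cache contains $P_{j-1}\cap P_j$.*

*Proof.* See Appendix C.

Put
$$q=w^{1/w+3},\qquad L=\lceil(1/w+1)C\rceil .$$
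Note that $\ln(1/q)\le w^{-2}$. If $qC<256w^{-2}$, then (1) and Lemma 2(a) give ratio $4C=O(w^{-1/w-5})$. We may therefore assume
$$qC\ge256\,w^{-2}.\tag{2}$$

Let $Q_s$ be the set of ring contents in the phase containing step $s$. Call $s$ *good* if the following hold.

- **(G1)** At least $C$ of the next $L$ steps are accepted.
- **(G2)** At least $qC/2$ contents of $Q_s$ have no organic request in the next $L+C$ steps.
- **(G3)** If $C>q^{-6}$, at least $q^3C/2$ contents of $Q_s$ have no organic request in the next $3L$ steps.

A phase $j\ge2$ is *regular* if all steps in $[t_j-L-1,\ t_j+2L]$ are good. This is a property of the trace.

**Lemma 3.** *The expected number of irregular phases is $O(\mathbb E[J]/C)$.*

*Proof.* See Appendix D.

**Lemma 4.** *Fix a trace in which phases $j-1$ and $j$ are regular, where $j\ge3$. The expected number of misses in phase $j$ is at most*
$$m_jH_C+O(q^{-1}w^{-3})\,(m_{j-1}+m_j).$$

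*Proof.* See Appendix E.

Each phase costs at most $2C$ by Lemma 2(a). By Lemma 3, the phases not covered by Lemma 4 cost at most $4C+O(\mathbb E[J])$ in expectation. Summing Lemma 4 over the other phases and applying (1) and Lemma 1 proves the theorem. ∎

### C. Proof of Lemma 2

In a stretch with at most $C$ distinct requested contents, LRU evicts no content after it has been requested. After lap 1 only contents of $P_j$ are requested, which proves (b).

A content outside $P_j$ can be requested only at its single visit in lap 1, and only if it is cached. So it is never missed. Split the phase just after the $C$th distinct content is requested, if this happens. At the split, every cached content has been requested in the phase. A content outside $P_j$ has therefore either used its visit, or is absent and cannot return. Each of the two parts thus has at most $C$ distinct requested contents, which proves (a).

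If $j<J$, the phase requests at least $C$ distinct contents, all in $P_{j-1}\cup P_j$. This gives the first claim of (c). With three complete laps, each content of $P_{j-1}\cap P_j$ is requested after lap 1, either organically or at its visit in lap 3. The second claim now follows from (b). ∎

### D. Proof of Lemma 3

Condition on the trace up to step $s$. By the Chernoff bound, (G1) fails with probability at most $e^{-w^2C/3}$.

For (G2), let $n_i$ count the unforced steps in the window whose preferred content is $i$. The contents escape organic requests independently, with probabilities $w^{n_i}$. Since $\sum_in_i\le(1/w+3)C$, Jensen's inequality gives $\sum_{i\in Q_s}w^{n_i}\ge qC$. So (G2) fails with probability at most $e^{-qC/8}$. In the same way, (G3) fails with probability at most $e^{-\sqrt C/8}$.

With $y=qC$, assumption (2) gives $C\le ye^{y/256}$. Also $w^2\ge q$. Hence the conditional probability that $s$ is not good is $O(C^{-4})$.

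Phases can be arbitrarily long, so we must restrict the union bound. Call an unforced step $t$ a *trial* if $\sigma_t$ is unmarked just before $t$. Given the past, a trial is organic with probability at least $1/2$, and it then creates a mark. At most $CJ$ marks are created, so the expected number of trials is at most $2C\,\mathbb E[J]$.

Call $s$ *relevant* if $[s-2L,\ s+L+1]$ contains a trial. Marks change only at trials, so the time of the first trial after $s$ is determined by the trace up to $s$. The same is therefore true of relevance. It follows that the expected number of relevant steps that are not good is $O(C^{-4}\cdot L\cdot C)\,\mathbb E[J]$.

Each $t_j$ with $j\ge2$ is a trial, so every irregular phase is caused by such a step. Phase starts are at least $C$ steps apart, so one step causes $O(L/C)$ irregular phases. The total is $O(C^{-4}L^2)\,\mathbb E[J]$, and $L^2=O(C^3)$ by (2). ∎

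### E. Proof of Lemma 4

Put $m=m_{j-1}+m_j$. If $m\ge qC/16$, the bound $2C$ of Lemma 2(a) suffices. So assume $m<qC/16$, and put $v=\lceil qC/8\rceil$. By (2),
$$v\ge m+1,\qquad qC/2-m\ge2v.\tag{3}$$

Let $K=P_{j-2}\cap P_{j-1}$. These contents have the same ring positions in phases $j-1$ and $j$. Throughout phase $j$ the cache lies in $P_{j-2}\cup P_{j-1}\cup P_j$, a set of size at most $C+m$. Therefore
$$\text{at most }m\text{ contents of }P_{j-1}\text{ are absent at any time.}\tag{4}$$

**Step 1: Reduction to the first two laps.** We split $P_j$ into three classes.

*Contents outside $P_{j-1}$.* These cause at most $2m_j$ misses.

*Contents of $P_{j-1}$ first marked after lap 1.* By Lemma 2(b), such a content $i$ can be missed only at its first organic request. If $i$ was absent at its visit in lap 1, it was still absent at the end of that lap. By (4) there are at most $m$ such contents.

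Otherwise $i$ was requested at that visit. Suppose $u$ ring contents are unmarked just before its first organic request, and $i$ was the $k$th of these to be visited in lap 1. None of the first $k$ has been requested since the visit to $i$. So at most $C+m_j-k$ other contents have been requested since then, and a miss requires $k\le m_j$. This has probability at most $m_j/u$. Different contents have different values of $u$, so the class causes at most $m+m_jH_C$ misses in expectation.

*Contents of $P_{j-1}$ marked in lap 1.* Suppose such a content stays cached throughout laps 1 and 2. If the phase continues, the content was requested in lap 2, so by Lemma 2(b) it is never missed. At most $m_{j-1}$ contents of this class lie outside $K$, and at most $m_{j-1}$ are absent when the phase starts. Let $X$ be the number of contents of $K$ that are marked in lap 1 and evicted at some time in laps 1 and 2. The class causes at most $4m_{j-1}+2X$ misses.

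The expected total is thus at most $m_jH_C+5m+2\,\mathbb E[X]$. It remains to show that $\mathbb E[X]=O(mq^{-1}w^{-3})$.

**Step 2: There are few possible starting caches.** The request at $t_{j-1}$ lies outside $P_{j-2}$, and $|P_{j-2}\setminus P_{j-1}|=m_{j-1}<qC/2$. So (G2) at $t_{j-1}$ gives
$$t_j>t_{j-1}+L+C.\tag{5}$$
By (G1), phase $j-1$ then has a complete lap.

By Lemma 2(c), the cache at the start of phase $j$ is a $C$-subset of $P_{j-2}\cup P_{j-1}$. If phase $j-1$ has three complete laps, this subset contains $K$, which leaves at most $4^m$ candidates.

Otherwise (G1) gives $t_j\le t_{j-1}+3L$. Then $C/m_{j-1}\le q^{-6}$: this is trivial if $C\le q^{-6}$, and it follows from (G3) at $t_{j-1}$ if not. The number of candidates is then at most
$$\binom{C+m_{j-1}}{m_{j-1}}\le(2eq^{-6})^m.$$

In both cases the trace determines a family of $G$ candidates, with
$$\ln G=O(mw^{-2}).\tag{6}$$

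**Step 3: Eviction priorities do not depend on the cache.** A visit is a *call* if it occurs in lap 1 of a phase or finds a marked content. Define the *stamp* $\tau_t(i)$ as the last step before $t$ at which $i$ was called or organically requested. Distinct contents have distinct stamps.

A call fails to produce a request only if the content is absent. Hence the stamp of a cached content is the time of its last request, and LRU evicts the cached content with the smallest stamp.

Every content that can be cached in phase $j$ has been stamped since $t_{j-1}$. Its stamp therefore depends only on the trace and on its own ring positions in phases $j-1$ and $j$.

For a candidate $Z$, define the *$Z$-run* of laps 1 and 2 as follows. Start from cache $Z$, and at each organic miss evict the cached content with the smallest stamp. Accepted steps cause no misses in these laps, so the true evolution is one of the $Z$-runs. Property (4) holds in every $Z$-run.

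Let $h_t(x)$ be the last visit to position $x$ before $t$, and let $o_t(i)$ be the last organic request for $i$ before $t$. Suppose $i\in K$ is at position $x$. If $t$ is in lap 1, or if $t$ is in lap 2 and $i$ is already marked, then
$$\tau_t(i)=\max\{h_t(x),\,o_t(i)\}.\tag{7}$$
Indeed, the visit $h_t(x)$ lies in phase $j-1$ or $j$. If it was not a call, then $i$ was unmarked at that time and has been organically requested since.

Let $g(x)$ be the visit to $x$ in lap 1 of phase $j$. During lap 2 we have $\tau_t(i)\ge g(x)$, with equality while $i$ is unmarked.

**Step 4: Pieces and witnesses.** We partition laps 1 and 2 and choose a set $B\subseteq K$, using only the trace.

- Suppose more than $v$ contents of $K$ are unmarked when lap 2 begins. The *long piece* runs from then until only $v$ are unmarked or the lap ends. Let $B$ consist of $v$ contents of $K$ that are still unmarked at its end.
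- Otherwise there is no long piece. Let $B$ consist of the contents of $K$ that are unmarked when lap 2 begins, with $B=\emptyset$ if it never begins.

By (G1), laps 1 and 2 lie in $[t_j,\,t_j+2L]$. Cut their remaining steps into $n=O(1/w)$ intervals of length at most $C$, called *short pieces*.

Let $F=K\setminus B$. It contains every content counted by $X$. Define the *key* of position $x$ at step $t$ to be $g(x)$ in the long piece and $h_t(x)$ in a short piece. All of $F$ is marked before any step of lap 2 that belongs to a short piece. So by Step 3, the stamp of a content of $F$ is always at least the key of its position.

Consider a short piece starting at step $a$, and put $s=a-L-1$. This step is good, and by (5) it lies in phase $j-1$ or $j$. Thus $|Q_s\setminus K|\le m$. By (G2) and (3), at least $v$ contents of $F$ have no organic request in $[a-L,\ a+C-1]$. We call them the *witnesses* of the piece.

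By (G1), every position is visited in $[a-L,\ a-1]$. So by (7), throughout the piece, the stamp of a witness equals the key of its position, wherever it is placed.

**Step 5: Exposing the ring.** Condition on the positions of $P_{j-2}\setminus F$ in phase $j-1$. This fixes the stamps of all contents outside $F$, and we regard these contents as *exposed*. The contents of $F$ are uniformly arranged on the remaining positions.

Fix a candidate $Z$, and follow the $Z$-run using this procedure at each eviction:

> While some unexposed position has a key smaller than the stamps of all cached exposed contents, expose the content at the unexposed position with the smallest key.

Keys are lower bounds on stamps, so when the procedure stops, the content to be evicted is exposed. The run is therefore determined by what has been exposed, and every evicted content is exposed. We use two bounds on the exposures.

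*Long piece.* Let $Y$ be the rank, in the visiting order of lap 1, of the $(m+1)$th visited member of $B$. By (4), one of the first $m+1$ members is always cached, and its stamp is its visit in lap 1. So the long piece needs at most $Y$ exposures. Our conditioning fixes $Y$, and before conditioning,
$$\mathbb E[Y]=\frac{(m+1)(C+1)}{v+1}=O(m/q).$$
If there is no long piece, put $Y=0$.

*Short piece.* Suppose the procedure exposes a witness. Its stamp equals its key, so it is either absent already or evicted at once. It then stays absent until the piece ends. By (4), the procedure exposes at most $m$ witnesses in the piece.

Now fix an integer $\ell\ge1$. Allot $Y$ exposures to the long piece and $\ell$ to each short piece. At the end of a piece, spend any unused allotment on the lowest-numbered unexposed positions, while any remain. Stop and declare *failure* if a short piece needs more than $\ell$ exposures. Finally, expose all remaining positions.

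Each position is chosen using only earlier exposures. Hence the contents of $F$ appear in uniformly random order, and each short piece is allotted a fixed block of this order. Failure in a piece implies that its block has $\ell$ entries, of which at most $m$ are witnesses.

Let $W$ be the number of witnesses in such a block. A convex function of a sum sampled without replacement has mean at most that for sampling with replacement [15, Theorem 4]. Therefore
$$\Pr(W\le m)\le2^m\,\mathbb E[2^{-W}]\le2^m\Big(1-\frac v{2C}\Big)^{\ell}.$$

Without failure, the $Z$-run evicts at most $Y+n\ell$ distinct contents of $F$. The true starting cache may depend on the ring, so we take a union bound over both pieces and candidates:
$$\Pr(X>Y+n\ell)\le Gn\,2^m e^{-\ell v/(2C)}.$$
Bound this probability by the smaller of one and the right side, and sum over $\ell\ge0$. Using (6),
$$\mathbb E[X]\le\mathbb E[Y]+n\Big[1+\frac{2C}{v}\big(1+\ln(Gn2^m)\big)\Big]=O(mq^{-1}w^{-3}).\qquad∎$$

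### F. Proof of Theorem 2

Take $w_t=w$ for all $t$, and consider any recommendation rule.

The bound $H_C$ is the classical one of [8]. Let the $\sigma_t$ be independent and uniform on $C+1$ contents. Each organic request is missed with probability at least $1/(C+1)$. An offline policy needs at most one miss per phase after the first, and a phase has $(C+1)H_C$ organic requests on average. Letting $T\to\infty$ gives $\rho\ge H_C$.

For the second bound put $d=w^r$. We may assume $d\le\delta/8$, since otherwise the claimed bound is less than one. Let
$$m=\lceil8Cd/\delta\rceil\le C,\qquad n=C+m.$$
The preferred sequence makes $k$ cycles through $n$ contents, repeating each content in a burst of $r$ steps. Call a burst *dropped* if all its steps are accepted. This has probability $d$.

Consider a burst for content $i$ after the first cycle. It contains a miss unless one of the following occurs.

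1. The burst is dropped. This has probability at most $\delta/8$.
2. At least $m$ of the preceding $n-1$ bursts are dropped. By Markov's inequality, this has probability at most $nd/m\le\delta/4$.
3. An accepted request for $i$ occurs after its previous burst and before the first organic request of this burst.

Indeed, if none of these occurs, at least $n-m=C$ other contents have been requested since the last request for $i$.

Each accepted step causes event 3 for at most one burst, and the expected number of accepted steps is $knrw=kn(1-\delta)$. Hence
$$\mathbb E[M]\ge(k-1)n\Big(1-\frac{3\delta}8\Big)-kn(1-\delta)\ge\frac{k\delta C}{2}-n .$$

An offline policy can keep $C-1$ of the contents permanently and serve the other $m+1$ from the remaining slot. So
$$\mathrm{OPT}\le C+k(m+1)\le C+10k\max\{1,\ Cd/\delta\}.$$
Letting $k\to\infty$ gives $\rho\ge\frac{\delta}{20}\min\{C,\ \delta/d\}$. ∎
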